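# The order statistics which determine the extreme value index

Claude

*Autonomous unpublished manuscript*

**Abstract** – Pickands' estimator of the extreme value index uses the upper order statistics of ranks $k$, $2k$ and $4k$. Gardes and Girard showed that the first of them can be replaced by the sample maximum. We find all the sequences of sets of upper ranks from which the index can be estimated in every domain of attraction. Necessary and sufficient conditions are given for weak and for strong consistency, with and without location and scale invariance. The necessity holds for arbitrary estimators, and no monotonicity is required of the ranks. As an application, we obtain the exact conditions for the strong consistency of the Gardes–Girard estimator. In the critical heavy tailed case, we show that its set of limit points is the smallest possible.

## 1 Introduction

Let $X_1,X_2,\ldots$ be independent random variables with distribution function $F$. We write $F\in\mathcal D_\xi$ if $\max(X_1,\ldots,X_n)$ converges in law, after an affine normalization, to
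$$G_\xi(x)=\exp[-(1+\xi x)_+^{-1/\xi}],$$
read as $\exp(-e^{-x})$ when $\xi=0$. The real number $\xi$ is the extreme value index. We denote by $X_{(i)}=X_{n-i+1,n}$ the $i$th largest of $X_1,\ldots,X_n$, and we call $i$ its rank.

Most estimators of $\xi$ use a prescribed set of ranks. For $\xi>0$, Hill's estimator [14] uses the ranks $1,\ldots,k+1$. It is weakly consistent if $k\to\infty$ and $k/n\to0$ (Mason [16]). Deheuvels, Haeusler and Mason [4] identified $k/\ln\ln n\to\infty$ as the additional condition for its strong consistency. De Haan and Resnick [12] keep only the ranks $1$ and $k$.

For $\xi\in\mathbb R$, Pickands [17] proposed
$$\hat\xi^P_{k,n}=\frac1{\ln2}\,\ln\frac{X_{(k)}-X_{(2k)}}{X_{(2k)}-X_{(4k)}} .$$
Dekkers and de Haan [5] proved its weak and strong consistency under the same conditions on $k$. Other ranks proportional to $k$ were studied by Fraga Alves [8], Yun [19] and Segers [18]. Gardes and Girard [9] built an estimator on the ranks $1,k',k$, with $k/k'\to c>1$. They obtained its weak consistency and its limit laws, and did not study its almost sure behavior.

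Their construction shows that a fixed rank can do the work of an intermediate one. This raises the following question: *from which sets of ranks can $\xi$ be estimated at all?* To our knowledge it has not been considered. The results above concern particular formulas. The known lower bounds for arbitrary estimators [2, 7, 13] allow the use of the whole sample, and they concern rates under second order conditions.

We assume only that $F\in\mathcal D_\xi$. Let $Q(u)=F^{\leftarrow}(1-e^{-u})$ and $\psi_\theta(s)=\int_0^se^{\theta t}dt$. Then $F\in\mathcal D_\xi$ if and only if there is a positive function $g$ such that, locally uniformly in $s$,
$$\lim_{u\to\infty}\frac{Q(u+s)-Q(u)}{g(u)}=\psi_\xi(s).\tag{1}$$
Since $g(\ln t)$ is regularly varying with index $\xi$, one can choose $g$ so that $(\ln g)'\to\xi$ (see [10] and [11], Theorem 1.1.6 and Appendix B).

Section 2 introduces a family of estimators and the quantity which governs the answer. The results and some examples are stated in Section 3. The theorems are proved in Section 4 and the lemmas in the Appendix.

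## 2 Estimation of the extreme value index

Throughout, $S_n$ is a nonempty deterministic subset of $\{1,\ldots,n\}$, and
$$k_n=\max S_n\quad\text{satisfies}\quad k_n/n\to0 .$$
An *estimator based on* $(S_n)$ is a sequence $(T_n)$, where $T_n$ is a Borel function of $(X_{(i)})_{i\in S_n}$. It is *invariant* if it is unchanged by increasing affine transformations of the data. It is *weakly* (resp. *strongly*) *consistent* if $T_n\to\xi$ in probability (resp. almost surely) for all $\xi\in\mathbb R$ and all $F\in\mathcal D_\xi$.

For $p,q>0$, let
$$H(\theta;p,q)=\ln\psi_\theta(q)-\ln\psi_{-\theta}(p).$$
Given ranks $a<b<k$, define $\hat\xi_n(a,b,k)$ as the solution in $\theta$ of
$$H\Big(\theta;\ln\frac kb,\ln\frac ba\Big)=\ln\frac{X_{(a)}-X_{(b)}}{X_{(b)}-X_{(k)}},\tag{2}$$
and as $0$ in case of a tie. This amounts to fitting a generalized Pareto quantile function through three order statistics, in the manner of Castillo and Hadi [3]. The estimator is invariant. The ranks $(k,2k,4k)$ give Pickands' estimator, and the ranks $(1,k',k)$ give that of Gardes and Girard. The following lemma justifies the definition.

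**Lemma 1.**

i) $\partial_\theta H(\theta;p,q)\ge\min(p,q)$. In particular, (2) has exactly one solution.

ii) Let $F\in\mathcal D_\xi$ and $h>0$. Then $Q(u+s)-Q(u)\sim\int_u^{u+s}g$ as $u\to\infty$, uniformly in $s\ge h$.

iii) Let moreover $\eta>0$. There is $u_0$ such that, if $p,q\ge h$ and $u-p\ge u_0$,
$$H(\xi-\eta;p,q)\le\ln\frac{Q(u+q)-Q(u)}{Q(u)-Q(u-p)}\le H(\xi+\eta;p,q).$$

We now select three ranks in $S_n$. For $\lambda\in(1,2]$, with the convention $\max\emptyset=0$, let
$$b_n(\lambda)=\max\{i\in S_n:i\le k_n/\lambda\},\qquad a_n(\lambda)=\max\{i\in S_n:i\le b_n(\lambda)/\lambda\}.$$
Define
$$I_n(\lambda)=a_n(\lambda)\,\ln\frac{e\,b_n(\lambda)}{a_n(\lambda)},\qquad \hat\xi_n^{\lambda}=\hat\xi_n(a_n(\lambda),b_n(\lambda),k_n),$$
both being $0$ if $a_n(\lambda)=0$. The function $a\ln(eb/a)$ increases in both variables on $1\le a\le b$. Hence $I_n(\lambda)$ is non-increasing in $\lambda$, and
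$$\ln(e\,b_n(\lambda))\le I_n(\lambda)\le b_n(\lambda)\quad\text{whenever }I_n(\lambda)>0.\tag{3}$$

## 3 Main results

### 3.1 Asymptotic properties

Let $N_j=\{2^j,\ldots,2^{j+1}-1\}$. For a non-negative sequence $(x_n)$, write
$$\sum\nolimits^*x_n=\sum_{j\ge1}\ \max_{n\in N_j}x_n .$$
Our first result answers the question for invariant estimators.

**Theorem 1.**

i) A weakly consistent invariant estimator based on $(S_n)$ exists if and only if $I_n(\lambda)\to\infty$ for some $\lambda\in(1,2]$. In this case $\hat\xi_n^\lambda$ is weakly consistent.

ii) A strongly consistent invariant estimator based on $(S_n)$ exists if and only if, for every $\varepsilon>0$, there is $\lambda\in(1,2]$ such that
$$\sum\nolimits^*\exp[-\varepsilon I_n(\lambda)]<\infty.\tag{4}$$
If the same $\lambda$ serves for all $\varepsilon$, then $\hat\xi_n^\lambda$ is strongly consistent.

**Remark 1.**

i) By (3), the first condition says that $S_n$ contains three ranks whose successive ratios stay away from $1$, the middle rank tending to infinity. Ranks whose ratios tend to $1$ count as one, however numerous they are. Whenever some invariant estimator is weakly consistent, so is one of the form (2).

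ii) For $S_n=\{1,\ldots,k_n\}$, the second condition reads $\sum^*e^{-\varepsilon k_n}<\infty$ for all $\varepsilon>0$. In this case it is necessary even for scale invariant estimators and exact Pareto distributions. Indeed, under the Pareto law $\mathrm P_\theta$ of index $\theta$, the variables $\ln(X_{(i)}/X_{(k_n)})$, $i<k_n$, form an ordered exponential sample with mean $\theta$. Comparing densities gives, for $1<x<\theta$,
$$\mathrm P_1(T_n>x)+\mathrm P_\theta(T_n\le x)\ge\theta^{-k_n},$$
and Lemma 3 below applies. Thus no scale invariant estimator can improve on the threshold found in [4] for Hill's estimator.

Without invariance, two ranks suffice, but an iterated logarithm threshold remains.

**Theorem 2.** Let $s_n=\min S_n$.

i) A weakly consistent estimator based on $(S_n)$ exists if and only if $\liminf k_n/s_n>1$.

ii) A strongly consistent one exists if and only if, in addition, $\sum^*e^{-Ck_n}<\infty$ for some $C>0$.

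**Remark 2.** Some of the distributions used in the necessity proofs have atoms, which (1) allows. Smaller classes, such as those defined by von Mises conditions, are not considered here.

We now turn to the Gardes–Girard estimator $\hat\xi_{k,n}=\hat\xi_n(1,k'_n,k_n)$. In the next two theorems we assume, as in [9], that $k_n\to\infty$, $k_n/n\to0$ and $k_n/k'_n\to c>1$.

**Theorem 3.** Fix $\xi\in\mathbb R$. Then $\hat\xi_{k,n}\to\xi$ almost surely for all $F\in\mathcal D_\xi$ if and only if
$$\begin{cases}\sum^*k_n^{-\varepsilon}<\infty\ \text{ for all }\varepsilon>0&\text{when }\xi>0,\\[2pt] \sum^*k_n^{-C}<\infty\ \text{ for some }C>0&\text{when }\xi=0,\\[2pt] \sum^*e^{-\varepsilon k_n}<\infty\ \text{ for all }\varepsilon>0&\text{when }\xi<0.\end{cases}$$
If the condition fails and $\xi\neq0$, almost sure convergence fails for every $F\in\mathcal D_\xi$. If it fails and $\xi=0$, then $\limsup\hat\xi_{k,n}=+\infty$ almost surely for some $F\in\mathcal D_0$.

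**Theorem 4.** Suppose that $\xi>0$ and $\ln k_n/\ln\ln n\to\beta\in(0,\infty)$.

i) For every $F\in\mathcal D_\xi$, the set of limit points of $\hat\xi_{k,n}$ is almost surely $[\xi,\ \xi(1+1/\beta)]$.

ii) Let $F(x)=1-x^{-1/\xi}$, $x\ge1$. For any weakly consistent invariant estimator based on the ranks $1,k'_n,k_n$, the set of limit points almost surely contains this interval.

### 3.2 Examples

Write $\ln_2n=\ln\ln n$, and let $(w_n)$ be positive and non-decreasing. The $j$th term of a convergent series with non-increasing terms is $O(1/j)$. It follows that $\sum^*e^{-\varepsilon w_n}$ is finite for all $\varepsilon>0$ if and only if $w_n/\ln_2n\to\infty$. It is finite for some $\varepsilon>0$ if and only if $\liminf w_n/\ln_2n>0$. Theorem 1 therefore gives:

**Corollary 1.** Suppose there are constants $C_1,C_2>0$ such that, for each $\lambda$ close to $1$, $C_1w_n\le I_n(\lambda)\le C_2w_n$ for large $n$. A weakly consistent invariant estimator exists if and only if $w_n\to\infty$. A strongly consistent one exists if and only if $w_n/\ln_2n\to\infty$.

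| $S_n$ | $w_n$ | Weak consistency | Strong consistency |
|---|---|---|---|
| $\{k,2k,4k\}$ or $\{1,\ldots,4k\}$ | $k$ | $k\to\infty$ | $k/\ln_2n\to\infty$ |
| $\{1,k,2k\}$ | $\ln k$ | $k\to\infty$ | $\ln k/\ln_2n\to\infty$ |
| $\{1,\ldots,r\}\cup\{k,2k\}$ | $r\ln(ek/r)$ | $k\to\infty$ | $r\ln(k/r)/\ln_2n\to\infty$ |
| $\{1,\ldots,r\}\cup\{k\}$ | $r$ | $r\to\infty$ | $r/\ln_2n\to\infty$ |
| $\{1,2\}\cup\{k,\ldots,k+o(k)\}$, $k\to\infty$ | $1$ | impossible | impossible |

*Table 1: Conditions for the existence of consistent invariant estimators. The sequences $r$ and $k$ are non-decreasing, with $4\le2r\le k$.*

**Remark 3.** For non-decreasing $k_n$, the three conditions of Theorem 3 become
$$\frac{\ln k_n}{\ln_2n}\to\infty,\qquad\liminf\frac{\ln k_n}{\ln_2n}>0,\qquad\frac{k_n}{\ln_2n}\to\infty .$$
Compared with Pickands' estimator, the use of the maximum thus costs nothing when $\xi<0$. When $\xi>0$, it forces $k_n$ to exceed every power of $\ln n$. By Theorem 2, no function at all of the $k_n$ largest observations is strongly consistent if $k_n=o(\ln_2n)$.

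## 4 Proofs of the main results

### 4.1 Preliminary results

We may assume that $X_i=Q(E_i)$ for all $i$, where the $E_i$ are independent standard exponential variables. Let $E_{(i)}$ be the $i$th largest of $E_1,\ldots,E_n$. Since $k_n/n\to0$, we have $E_{(k_n)}\to\infty$ almost surely. Chernoff's bounds for the binomial law give
$$\mathrm P\big(|E_{(i)}-\ln(n/i)|>t\big)\le2e^{-i\phi(t)},\qquad\phi(t)=t-1+e^{-t}.\tag{5}$$

By Rényi's representation, for fixed $n$ the variables $i(E_{(i)}-E_{(i+1)})$, with $E_{(n+1)}=0$, are independent and standard exponential. For $1\le a<b$, the vector $Y=(E_{(i)}-E_{(b)})_{i\le a}$ is thus independent of $(E_{(i)})_{i\ge b}$. It is distributed as the $a$ largest of $b-1$ standard exponential variables, with density
$$f(y)=\frac{(b-1)!}{(b-1-a)!}\,e^{-\sum y_i}(1-e^{-y_a})^{b-1-a},\qquad y_1>\cdots>y_a>0.\tag{6}$$
Moreover,
$$\mathrm E\sum_{i\le a}Y_i=a+a\sum_{l=a+1}^{b-1}\frac1l\le a\ln\frac{eb}a.\tag{7}$$

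We also use a diagonal argument. If $0\le x_n(m)\le1$ and $\sum^*x_n(m)=\infty$ for every integer $m$, then $\sum^*x_n(m_n)=\infty$ for some $m_n\uparrow\infty$. It suffices to keep $m$ fixed on consecutive blocks $N_j$ until they have contributed at least $1$.

The first lemma controls all ranks at once.

**Lemma 2.** For $\delta\in(0,1]$ there are $C_\delta,\gamma_\delta>0$ such that, for all $j\ge1$ and $w\ge0$, the event
$$|E_{(i)}-\ln(n/i)|\le\delta(1+w/i)\quad\text{for all }n\in N_j\text{ and all }i\le n\tag{8}$$
has probability at least $1-C_\delta e^{-\gamma_\delta w}$.

The second lemma shows that the error probabilities of any strongly consistent estimator have a finite $\sum^*$. Its proof uses Hoeffding's decomposition [15], as in the computation of the maximal correlation of partial sums by Dembo, Kagan and Shepp [6].

**Lemma 3.** Let $A_n$ be an event which depends symmetrically on $E_1,\ldots,E_n$. If $\sum^*\mathrm P(A_n)=\infty$, then almost surely infinitely many $A_n$ occur.

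### 4.2 Proof of Theorem 1

Two more lemmas are needed.

**Lemma 4.** Let $2\ge\lambda_1\ge\cdots\ge\lambda_5>1$. For each $n$ there is $l\le4$ such that $I_n(\lambda_{l+1})\le4I_n(\lambda_l)$.

**Lemma 5.** Let $\xi>0$, $\theta>1$, $\sigma\ge1$ and $d\ge0$. Let $\tau$ be continuous and piecewise linear, with slopes in $\{0,\sigma\}$ and $|\tau(u)-u|\le d$. Denote by $T$ and $T'$ the values of an invariant statistic based on $S_n$ at the samples $(e^{\xi\tau(E_i)})_{i\le n}$ and $(e^{\theta\xi\tau(E_i)})_{i\le n}$.

Let $0\le a<k_n$ and let $b$ be the smallest element of $S_n$ larger than $a$. Let $G$ be the event that the $\tau(E_{(i)})$, for $i\in S_n$ with $i>a$, take at most two values. For every Borel set $B$:

i) $\mathrm P(T\in B)+\mathrm P(T'\notin B)\ge\mathrm P(G)\,\sigma^{-a}\exp[-(\theta-1)a\ln(eb/a)-4\theta da]$, the bound being $\mathrm P(G)$ if $a=0$.

ii) If $\tau(u)=u$ and $Y$ is as in (6), then $\mathrm P(T\in B)\ge\mathrm E\big[e^{-(\theta-1)\sum Y_i}\,\mathbf 1_{\{T'\in B\}\cap G}\big]$.

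**Proof of Theorem 1** – *Step 1: the error of $\hat\xi_n^\lambda$.* Fix an integer $m\ge2$. For $\lambda\in(1,2]$, put $h=\ln\lambda$ and $\delta(\lambda)=h^2/(30m)$. Suppose that $n\in N_j$ and that (8) holds with $\delta=\delta(\lambda)$ and $0<w\le I_n(\lambda)$. Let $a,b,k$ be the ranks used by $\hat\xi_n^\lambda$, and set
$$p=\ln(k/b),\quad q=\ln(b/a),\quad\hat p=E_{(b)}-E_{(k)},\quad\hat q=E_{(a)}-E_{(b)}.$$
We have $p,q\ge h$ and $w\le a(1+q)\le b$. Therefore $|\hat p-p|\le4\delta$ and $|\hat q-q|\le(4+q)\delta$. So $\hat p/p$ and $\hat q/q$ lie in $[1-\rho,1+\rho]$, where $\rho=h/(6m)$.

The identity $\psi_\theta(xs)=x\psi_{x\theta}(s)$ and Lemma 1 i) give, for all $\theta$,
$$H(\theta;\hat p,\hat q)\le\ln\frac{1+\rho}{1-\rho}+H(\theta+\rho|\theta|;p,q)\le H(\theta+\rho|\theta|+3\rho/h;\,p,q).$$
The symmetric lower bound holds in the same way. Applying Lemma 1 iii) with $h/2$ and $\eta=1/(4m)$, we obtain, as soon as $E_{(k)}\ge u_0$,
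$$|\hat\xi_n^\lambda-\xi|\le\eta+\rho(|\xi|+\eta)+3\rho/h\le(1+|\xi|)/m.\tag{9}$$

*Step 2: sufficiency.* If $I_n(\lambda)\to\infty$, Lemma 2 with $w=I_n(\lambda)$ shows that (9) holds with probability tending to $1$. If (4) holds for one $\lambda$ and all $\varepsilon$, take $w=\min_{n\in N_j}I_n(\lambda)$. By the Borel–Cantelli lemma, (9) then holds almost surely for large $n$. As $m$ is arbitrary, both assertions on $\hat\xi_n^\lambda$ follow.

Suppose now that $\lambda$ depends on $\varepsilon$ in (4). Fix $m$, let $\lambda_1=2$, and choose successively $\lambda_{l+1}\in(1,\lambda_l]$, $l=1,\ldots,4$, such that
$$\sum\nolimits^*\exp\big[-\gamma_{\delta(\lambda_l)}\,I_n(\lambda_{l+1})/4\big]<\infty .$$
Almost surely, for all large $j$ and all $l\le4$, (8) holds with $\delta=\delta(\lambda_l)$ and $w=\min_{n\in N_j}I_n(\lambda_{l+1})/4>0$. Let $T_n^{(m)}=\hat\xi_n^{\lambda_l}$, where $l=l(n)$ is given by Lemma 4. For this $l$ we have $w\le I_n(\lambda_l)$. By Step 1, almost surely for large $n$, $\xi$ belongs to the compact set
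$$J_{m,n}=\{\theta:|T_n^{(m)}-\theta|\le(1+|\theta|)/m\}.$$

Let $T_n$ be the smallest point of $J_{2,n}\cap\cdots\cap J_{M,n}$, where $M\le n$ is the largest integer for which this intersection is nonempty. This estimator is invariant. For each $m$, almost surely for large $n$, both $T_n$ and $\xi$ lie in $J_{m,n}$. Hence $|T_n-\xi|\le2(1+|\xi|)/(m-1)$, and $T_n$ is strongly consistent.

*Step 3: necessity in ii).* Let $(T_n)$ be invariant, and let $\varepsilon>0$ and $\lambda_n\to1$. Write $a=a_n(\lambda_n)$, $b=b_n(\lambda_n)$ and $k=k_n$. The elements of $S_n$ larger than $a$ form at most two groups, contained in $(k/\lambda_n,k]$ and in $(b/\lambda_n,b]$.

In a group with at least two elements, all ranks exceed $1/(\lambda_n-1)$. Put $h_n=(\lambda_n-1)^{1/3}$ and apply (5) to the two extreme ranks of such a group. With probability tending to $1$, all its $E_{(i)}$ lie in the window of radius $h_n$ centered at $\ln(n/k)$ or at $\ln(n/b)$, according to the group.

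Fix an integer $L>4$. Choose $0=t_0<t_1<\cdots\to\infty$ such that the lengths of the cells $[t_l,t_{l+1}]$ satisfy the following conditions:

- they are at most $L^{-2}$ and tend to $0$;
- they depend only on $\lfloor l/L\rfloor$;
- they decrease so slowly that, for large $n$, every cell meeting $[0,\ln n+1]$ is longer than $2h_n$.

For each set $R$ of four residues modulo $L$, define a continuous function $\tau_R$ with $\tau_R(0)=0$. It is constant on the cells whose index is in $R$ modulo $L$, and it has slope $\sigma=L/(L-4)$ on the others. Then $\tau_R(t_l)=t_l$ whenever $L$ divides $l$. Hence $|\tau_R(u)-u|$ is at most $1/L$ and tends to $0$. With $\theta=1+1/L$, the laws $F_R$ of $e^{\tau_R(E_1)}$ and $F'_R$ of $e^{\theta\tau_R(E_1)}$ belong to $\mathcal D_1$ and $\mathcal D_\theta$.

For large $n$, each window meets at most two cells, so some $\tau_R$ is constant on each window. For this $R$, the event $G$ of Lemma 5 has probability at least $1/2$. Take $L$ so large that $\ln\sigma+9/L\le\varepsilon$, and let $x=(1+\theta)/2$. Since $a\le I_n(\lambda_n)$, Lemma 5 i) yields, for large $n$,
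$$\sum_R\big[\mathrm P_{F_R}(T_n>x)+\mathrm P_{F'_R}(T_n\le x)\big]\ge\tfrac12\exp[-\varepsilon I_n(\lambda_n)].\tag{10}$$

The finitely many distributions in (10) do not depend on $n$. If $(T_n)$ is strongly consistent, Lemma 3 shows that $\sum^*\exp[-\varepsilon I_n(\lambda_n)]<\infty$. This holds for every sequence $\lambda_n\to1$. By the diagonal argument, (4) holds for some fixed $\lambda$.

*Step 4: necessity in i).* Let $(T_n)$ be invariant and weakly consistent. By (10), $I_n(\lambda_n)\to\infty$ for every sequence $\lambda_n\to1$. Consequently $k_n\to\infty$, and there is $\lambda_0$ such that $I_n(\lambda_0)>0$ for all large $n$. Suppose that $\liminf I_n(\lambda)<\infty$ for every $\lambda$.

Fix $\lambda\le\lambda_0$, and put $h=\ln\lambda$ and $K_n=S_n\cap(k_n/\lambda,k_n]$. By (3), there is an integer $r$ such that $S_n\subset\{1,\ldots,r\}\cup K_n$ for infinitely many $n$. Let $n\to\infty$ through these values. Put $u_n=\ln(n/k_n)$, $\alpha_n=e^{u_n}-e^{2u_n}/n$ and
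$$Q_n(u)=\begin{cases}\alpha_n+e^{2u}/n&\text{if }|u-u_n|\le2h,\\ e^u&\text{otherwise.}\end{cases}$$
On the window $|u-u_n|\le2h$, we have $Q_n(u_n)=e^{u_n}$ and $0<Q_n'(u)\le e^u$ once $k_n\ge8$. Hence $Q_n$ is increasing and $|\ln Q_n(u)-u|\le2h$.

Consider the vectors indexed by $\{1,\ldots,r\}\cup K_n$,
$$V_i=[Q_n(E_{(i)})-\alpha_n]/n,\qquad V'_i=e^{2E_{(i)}}/n^2 .$$
With probability tending to $1$, $V_i=V'_i$ for $i\in K_n$, and $V_i=(e^{E_{(i)}}-\alpha_n)/n$ for $i\le r$.

Apply (6) with $a=r$ and $b=\min K_n$. By Scheffé's lemma, the law of $(Y_i-\ln b)_{i\le r}$ converges in total variation to the law with density $\exp(-\sum y_i-e^{-y_r})$ on $\{y_1>\cdots>y_r\}$. Moreover, $E_{(b)}-\ln(n/b)\to0$ in probability, $\alpha_n/n\to0$, and translations are continuous in $L^1$. So the laws of $V$ and $V'$ are at total variation distance $o(1)$ from $\nu\otimes\pi_n$ and $\nu'\otimes\pi_n$. Here $\pi_n$ is the law of $(V'_i)_{i\in K_n}$, and $\nu,\nu'$ are fixed laws with positive densities on the same cone $\{v_1>\cdots>v_r>0\}$.

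The laws of $V$ and $V'$ are therefore mutually contiguous. By consistency at the Pareto law of index $2$ and invariance, $T_n(V')\to2$ in probability. Hence $T_n(V)\to2$ in probability. By invariance again, $T_n(V)$ is the value of the estimator at the sample $(Q_n(E_i))_{i\le n}$.

We apply this to a sequence of values $h_m\downarrow0$ of $h$. Since $u_n\to\infty$, we can choose successively $n_m$ so that:

- the estimator $T_{n_m}$, computed from $(Q_{n_m}(E_i))_{i\le n_m}$, exceeds $3/2$ with probability at least $0.9$;
- the intervals $W_m=[u_{n_m}-2h_m,\,2\ln n_m]$ are disjoint;
- at sample size $n_m$, $W_m$ contains all $E_{(i)}$, $i\in S_{n_m}$, with probability at least $0.9$.

Let $Q=Q_{n_m}$ on $W_m$ and $Q(u)=e^u$ elsewhere. This function is increasing and $Q(u)\sim e^u$, so the law of $Q(E_1)$ is in $\mathcal D_1$. Under this law, $\mathrm P(T_{n_m}>3/2)\ge0.8$ for all $m$, which contradicts consistency. ♠

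### 4.3 Proof of Theorem 2

Write $s=s_n$, $k=k_n$ and $D_n=E_{(s)}-E_{(k)}$.

*Sufficiency.* Let $\Delta_n=\ln(X_{(s)}-X_{(k)})$. Define $T_n=\Delta_n/\ln(n/s)$ if $\Delta_n\ge0$ and $T_n=\Delta_n/\ln(n/k)$ if $\Delta_n<0$, with $T_n=0$ in case of a tie.

We have $i\ln(n/i)\ge\ln n$ for $1\le i\le n/e$. Lemma 2 with $\delta=1$ and $w=\sqrt j$ therefore shows that $E_{(s)}\sim\ln(n/s)$ and $E_{(k)}\sim\ln(n/k)$ almost surely.

Fix $h\in(0,1)$ and consider the $n$ for which $D_n\ge h$. Since $\ln g(u)=(\xi+o(1))u$, Lemma 1 ii) gives:

- $\Delta_n\sim\xi E_{(s)}$ if $\xi>0$;
- $\Delta_n\sim\xi E_{(k)}$ if $\xi<0$;
- $-o(E_{(k)})\le\Delta_n\le o(E_{(s)})$ if $\xi=0$.

Thus $(T_n-\xi)\mathbf 1_{\{D_n\ge h\}}\to0$ almost surely.

It remains to bound $D_n$ from below. Take $\lambda\in(1,2]$ such that $s_n\le k_n/\lambda$ for large $n$. For $2\le i\le n$, let $A_{i,n}=\{E_{(\lfloor i/\lambda\rfloor)}-E_{(i)}<h\}$, so that $\{D_n<h\}\subset A_{k_n,n}$. The event $A_{i,n}$ requires at least $i(1-1/\lambda)$ of $i-1$ independent exponential variables to be smaller than $h$. Hence
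$$\mathrm P(A_{i,n})\le(2h^{1-1/\lambda})^i .$$
Letting $h\to0$ proves weak consistency.

The $i$ largest values change at time $n$ with probability $i/n$, and this event is independent of the order statistics at time $n$. So the probability that $A_{i,n}$ occurs for some $n\in N_j$ is at most $(1+i)(2h^{1-1/\lambda})^i$. For $h$ small, this is at most $e^{-(C+1)i}$ for all $i$. We sum over $i\ge\min_{n\in N_j}k_n$ and then over $j$. If $\sum^*e^{-Ck_n}<\infty$, we find that almost surely $D_n\ge h$ for large $n$. This proves strong consistency.

*Necessity.* Let $h_n\to0$ and $x_n=\mathrm P(D_n\le h_n)$. Choose $0=t_0<t_1<\cdots\to\infty$ with $t_{l+1}-t_l\to0$ so slowly that, for large $n$, every cell meeting $[0,2\ln n+1]$ is longer than $h_n$. For $r\in\{0,1\}$, let $\tau_r(u)$ be the largest $t_l\le u$ with $l\equiv r$ modulo $2$, or $0$ if there is none.

Let $G_r$ be the event that the $\tau_r(E_{(i)})$, $i\in S_n$, are all equal. If $D_n\le h_n$ and $E_{(k)}\le2\ln n$, then $G_0$ or $G_1$ occurs. Since $D_n$ and $E_{(k)}$ are independent, $\mathrm P(G_0)+\mathrm P(G_1)\ge x_n/2$ for large $n$.

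For $\theta\in\{1,2\}$ and $\mu\in[0,2]$, the law of $\mu-e^{-\theta\tau_r(E_1)}$ belongs to $\mathcal D_{-\theta}$. Let $e_n(\mu)$ be the sum, over the four pairs $(r,\theta)$, of the probabilities of $|T_n+\theta|\ge1/2$ under these laws.

Let $M\subset[0,2]$ be a Borel set of measure at least $7/4$. For each $v\ge0$, the points $y\in[0,1]$ such that $y+e^{-v}$ and $y+e^{-2v}$ both lie in $M$ form a set of measure at least $1/2$. At each of them, $T_n(y,\ldots,y)$ is at distance at least $1/2$ from $-1$ or from $-2$. On $G_r$, we take for $v$ the common value of the $\tau_r(E_{(i)})$. Fubini's theorem then gives, for large $n$,
$$\int_Me_n(\mu)\,d\mu\ge\tfrac12[\mathrm P(G_0)+\mathrm P(G_1)]\ge x_n/4.\tag{11}$$

If $(T_n)$ is weakly consistent, (11) and dominated convergence show that $x_n\to0$ for every sequence $h_n\to0$. Since $\mathrm E(D_n)\le k_n/s_n-1$, this forces $\liminf k_n/s_n>1$.

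If $(T_n)$ is strongly consistent, $\sum^*e_n(\mu)$ is finite for every $\mu$, by Lemma 3. It is therefore bounded on some set $M$ as above, and (11) gives $\sum^*x_n<\infty$. Now $x_n\ge(1-e^{-h_n})^{k_n}$, and the sequence $h_n\to0$ is arbitrary. By the diagonal argument, $\sum^*e^{-Ck_n}<\infty$ for some $C$. ♠

### 4.4 Proof of Theorem 3

We use the notation $p,q,\hat p,\hat q$ of Section 4.2, with the ranks $1,k',k$. Thus $p\to\ln c$ and $q=\ln k'\to\infty$. The variables $\hat p$ and $\hat q$ are independent, and $\hat p/p$ and $\hat q/q$ tend to $1$ in probability.

As $q\to\infty$ and $p\to p_0>0$,
$$H(\theta;p,q)\to-\ln(e^{-\theta p_0}-1)\ \text{ if }\theta<0,\qquad H(\theta;p,q)=\theta q+O(1)\ \text{ if }\theta>0 .$$
Consider a subsequence along which $\hat q\to\infty$, $\hat p/p\to x\in(0,\infty)$ and $\hat q/q\to y\in[0,\infty]$. By (2) and Lemma 1 iii), along this subsequence,
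$$\hat\xi_{k,n}\to\begin{cases}y\xi&\text{if }\xi>0,\\0&\text{if }\xi=0\text{ and }y<\infty,\\x\xi&\text{if }\xi<0.\end{cases}\tag{12}$$

*Sufficiency.* Each of the three conditions implies that $\sum^*e^{-\varepsilon k_n}<\infty$ for all $\varepsilon>0$. Apply Lemma 2 with $w=\min_{n\in N_j}k_n$ and $\delta$ arbitrarily small. Almost surely, for each $t>0$, we get $E_{(i)}-\ln(n/i)\to0$ uniformly in $i\ge tk_n$. Hence, almost surely,
$$\hat p/p\to1,\qquad\hat q\to\infty,\qquad\hat q=q+E_{(1)}-\ln n+o(1).\tag{13}$$
Together with (12), this settles the case $\xi<0$.

If $\xi>0$, apply Lemma 2 with $i=1$, $w=\min_{n\in N_j}\ln k_n$ and $\delta$ arbitrarily small. It gives $\hat q/q\to1$ almost surely. If $\xi=0$, apply it with $\delta=1$ and $w=(C/\gamma_1)\min_{n\in N_j}\ln k_n$. It shows that $\hat q/q$ is almost surely bounded. In both cases (12) concludes.

*Necessity.* The three cases are treated separately.

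**If $\xi>0$**, suppose that $\sum^*k_n^{-\varepsilon}=\infty$. The event $\{\hat q\ge(1+\varepsilon)q,\ p/2\le\hat p\le2p\}$ has probability equivalent to $(k')^{-\varepsilon}$. By Lemma 3 it occurs infinitely often, and (12) gives $\limsup\hat\xi_{k,n}\ge(1+\varepsilon)\xi$.

**If $\xi<0$**, suppose that $\sum^*e^{-\varepsilon k_n}=\infty$. The density of $e^{-\varepsilon}E_1$ is at most $e^\varepsilon$ times that of $E_1$. By Rényi's representation, for all Borel sets $B$,
$$\mathrm P(\hat p\in B)\ge e^{-\varepsilon k}\,\mathrm P(e^{-\varepsilon}\hat p\in B).$$
So the event $\{e^{-2\varepsilon}\le\hat p/p\le e^{-\varepsilon/2},\ \hat q\ge q/2\}$ has probability at least $e^{-\varepsilon k}/2$ for large $n$. It occurs infinitely often, and $\limsup\hat\xi_{k,n}\ge e^{-\varepsilon/2}\xi>\xi$.

**If $\xi=0$**, suppose that $\sum^*k_n^{-C}=\infty$ for all $C$. Choose $1\le C_n\uparrow\infty$ with $\sum^*k_n^{-C_n}=\infty$. Let $\omega$ be a positive continuous function which tends to $0$ so slowly that $\omega\ge C_n^{-1/2}$ on $[0,(2+C_n)\ln n]$ for all $n$. Define $Q$ by $Q(0)=0$ and $Q'(u)=\exp\int_0^u\omega$. Then (1) holds with $\xi=0$ and $g=Q'$.

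The event $\{\hat q\ge C_nq,\ \hat p\le2p,\ E_{(k')}\le2\ln n\}$ has probability at least $k_n^{-C_n}/2$ for large $n$, so it occurs infinitely often. On this event,
$$\frac{X_{(1)}-X_{(k')}}{X_{(k')}-X_{(k)}}\ge\frac{\exp(C_n^{1/2}q)-1}{2p}.$$
Since $H(\theta;p,q)=\theta q+O(1)$ for each $\theta>0$, we get $\limsup\hat\xi_{k,n}=+\infty$. ♠

### 4.5 Proof of Theorem 4

i) Here $\sum^*e^{-\varepsilon k_n}<\infty$ for all $\varepsilon>0$, so (13) holds. By (12), it suffices to check the classical fact that the limit points of $(E_{(1)}-\ln n)/\ln_2n$ almost surely form the interval $[0,1]$. For $\eta>0$,
$$\mathrm P\Big(\max_{i\le2^{j+1}}E_i>j\ln2+(1+\eta)\ln j\Big)\le2j^{-1-\eta},\qquad\mathrm P\Big(\max_{i\le2^j}E_i<j\ln2-\eta\ln j\Big)\le e^{-j^\eta}.$$
So there is no limit point outside $[0,1]$. For $y\in(0,1)$, the event $\{0\le E_{(1)}-\ln n-y\ln_2n\le1\}$ has probability of order $(\ln n)^{-y}$. It occurs infinitely often by Lemma 3. We take $y$ rational and use that the set of limit points is closed.

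ii) The argument is a change of measure of Bahadur's type [1]. Let $1<\theta<\theta'<1+1/\beta$, and let $B$ be an open interval containing $\theta\xi$. Apply Lemma 5 ii) with $a=1$. The event $G$ is certain, $Y_1/\ln k_n\to1$ in probability, and $\mathrm P(T'\in B)\to1$ by consistency. Hence, for large $n$,
$$\mathrm P(T_n\in B)\ge\tfrac12\,k_n^{-(\theta'-1)}=(\ln n)^{-\beta(\theta'-1)+o(1)} .$$
Since $\beta(\theta'-1)<1$, Lemma 3 shows that almost surely $T_n\in B$ infinitely often. Taking intervals with rational endpoints completes the proof. ♠

## APPENDIX

**Proof of Lemma 1** – i) Let $m_\theta(s)$ be the mean of the density proportional to $e^{\theta t}$ on $[0,s]$. It increases with $s$, and $m_\theta(s)+m_{-\theta}(s)=s$. Since $\partial_\theta H=m_\theta(q)+m_{-\theta}(p)$, the bound follows.

ii) By (1) and $(\ln g)'\to\xi$, both sides are equivalent to $g(u)\psi_\xi(s)$, uniformly in $s\in[h,2h]$. Any longer interval can be cut into intervals with lengths in $[h,2h]$, and both sides are additive.

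iii) Take $u_0$ such that $|(\ln g)'-\xi|\le\eta/2$ on $[u_0,\infty)$. Then
$$\int_u^{u+q}g\le g(u)\,\psi_{\xi+\eta/2}(q),\qquad\int_{u-p}^ug\ge g(u)\,\psi_{-\xi-\eta/2}(p).$$
By ii), after increasing $u_0$, the logarithm in the statement is at most $H(\xi+\eta/2;p,q)+\eta h/2$. By i), this is at most $H(\xi+\eta;p,q)$. The lower bound is symmetric. ♠

**Proof of Lemma 2** – Cut $N_j$ into at most $1+2/\delta$ intervals $\{n',\ldots,n''\}$ with $n''\le e^{\delta/2}n'$. Let $t_i=(\delta/2)(1+w/i)$ and $\gamma_\delta=\phi(\delta/2)$. As $\phi$ is convex and $\phi(0)=0$, we have $i\phi(t_i)\ge\gamma_\delta(i+w)$.

Sum (5) over $i$ and over the endpoints of the intervals. Outside an event of probability $C_\delta e^{-\gamma_\delta w}$, we get $|E_{(i)}-\ln(n/i)|\le t_i$ for every endpoint $n$ and every $i\le n$. Since $E_{(i)}$ is non-decreasing in $n$, this bound extends to $n'\le n\le n''$ with $t_i+\delta/2$ in place of $t_i$. For $i>n'$, the lower bound is immediate because $\ln(n/i)\le\delta/2$. ♠

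**Proof of Lemma 3** – Write Hoeffding's orthogonal decomposition
$$\mathbf 1_{A_n}-\mathrm P(A_n)=\sum_{\emptyset\ne J\subset\{1,\ldots,n\}}f_J .$$
By symmetry, $\mathrm E f_J^2$ depends only on $|J|$. Conditioning on $E_1,\ldots,E_m$ keeps the terms with $J\subset\{1,\ldots,m\}$. Among the sets of size $r\ge1$, their proportion is $\binom mr/\binom nr\le m/n$. The conditional expectation thus has variance at most $(m/n)\mathrm P(A_n)$. Hence, for $m\le n$,
$$|\mathrm{Cov}(\mathbf 1_{A_m},\mathbf 1_{A_n})|\le\sqrt{m/n}\,\sqrt{\mathrm P(A_m)\mathrm P(A_n)}\le\tfrac12\sqrt{m/n}\,[\mathrm P(A_m)+\mathrm P(A_n)].$$

Let $n_j$ maximize $\mathrm P(A_n)$ on $N_j$, and let $Z_l=\sum_{j\le l}\mathbf 1_{A_{n_j}}$. Since $n_i/n_j\le2^{i-j+1}$, we get $\mathrm{Var}(Z_l)\le C\,\mathrm E(Z_l)$ for an absolute constant $C$. As $\mathrm E(Z_l)\to\infty$, Chebyshev's inequality shows that $Z_l\to\infty$ in probability. By monotonicity, the convergence is almost sure. ♠

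**Proof of Lemma 4** – Write $a,b,I$ for the quantities attached to $\lambda\in(1,2]$, and $k=k_n$. One of four cases occurs.

- If $b\le k/2$ and $a\le b/2$, then $b=b_n(2)$ and $a=a_n(2)$.
- If $b\le k/2$ and $a>b/2$, then $b=b_n(2)$ and $b/2\le I\le b$.
- If $b>k/2$ and $a\le k/4$, then $a=\max\{i\in S_n:i\le k/4\}$. Either $a=0$, or $I$ lies between $a\ln(ek/(2a))$ and $a\ln(ek/a)$.
- If $b>k/2$ and $a>k/4$, then $k/4\le I\le k$.

Within each case, the values of $I$ differ by a factor at most $4$. Two of the five numbers, say $\lambda_l$ and $\lambda_{l'}$ with $l<l'$, fall in the same case. Then $I_n(\lambda_{l+1})\le I_n(\lambda_{l'})\le4I_n(\lambda_l)$. ♠

**Proof of Lemma 5** – We condition on $(E_{(i)})_{i\ge b}$, which determines $G$, and we assume that $G$ holds. Let $v=\tau(E_{(b)})$ and let $v-p$ be the other value, with $p=0$ if there is none. For $i\le a$, put
$$Z_i=\tau(E_{(i)})-v=\chi(Y_i),\qquad\text{where}\quad\chi(y)=\tau(E_{(b)}+y)-v .$$
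The function $\chi$ maps $[0,\infty)$ onto itself, has slopes in $\{0,\sigma\}$, and satisfies $|\chi(y)-y|\le2d$.

Up to an increasing affine map, the data used by $T$ are $\psi_\xi(Z_i)$ for $i\le a$, and $0$ or $-\psi_{-\xi}(p)$ for the other ranks. The same holds for $T'$ with $\theta\xi$ in place of $\xi$. Let $\kappa=\psi_{-\xi}(p)/\psi_{-\theta\xi}(p)$, with $\kappa=1$ if $p=0$, and define $\Phi$ on $[0,\infty)$ by
$$\psi_\xi(\Phi(z))=\kappa\,\psi_{\theta\xi}(z).$$
From $\psi_{\pm\theta\xi}(s)=\psi_{\pm\xi}(\theta s)/\theta$ we obtain successively
$$1\le\kappa\le\theta,\qquad z\le\Phi(z)\le\theta z,\qquad\Phi'(z)=\kappa\,e^{\xi(\theta z-\Phi(z))}\ge1 .$$
By invariance, there is a function $t$, depending on the conditioning, such that $T'=t(Z)$ and $T=t(\Phi^{-1}(Z))$. Here and below, maps and shifts act coordinatewise. If $a=0$, then $T=T'$ on $G$ and both claims follow.

Let $a\ge1$. The law of $Z$ dominates the measure with density $\sigma^{-a}f(\chi^{-1}(z))$, where $\chi^{-1}$ is defined outside a countable set. As $\Phi'\ge1$, the law of $\Phi^{-1}(Z)$ dominates the measure with density $\sigma^{-a}f(\chi^{-1}(\Phi(z)))$.

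For $z=y+2d$, both $\chi^{-1}(z_i)$ and $\chi^{-1}(\Phi(z_i))$ lie in $[y_i,\ \theta y_i+4\theta d]$. By (6), $f(y')\ge f(y)\exp[-\sum(y'_i-y_i)]$ whenever $y'\ge y$ are ordered vectors with positive coordinates. Hence the laws of $Z-2d$ and of $\Phi^{-1}(Z)-2d$ both dominate the measure with density
$$\sigma^{-a}\exp\Big[-(\theta-1)\sum y_i-4\theta da\Big]f(y).\tag{14}$$

The sum of the conditional probabilities of $\{T\in B\}$ and $\{T'\notin B\}$ is thus at least the total mass of (14). Jensen's inequality and (7) give i). If $\tau(u)=u$, we may take $\sigma=1$ and $d=0$, and then $Z=Y$. Integrating (14) over $\{y:t(y)\in B\}$ gives ii). ♠

## References

[1] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā* 22, 229–252, 1960.

[2] A. Carpentier and A. K. H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica* 25, 1133–1144, 2015.

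[3] E. Castillo and A. S. Hadi. Parameter and quantile estimation for the generalized extreme-value distribution. *Environmetrics* 5, 417–432, 1994.

[4] P. Deheuvels, E. Haeusler and D. M. Mason. Almost sure convergence of the Hill estimator. *Math. Proc. Cambridge Philos. Soc.* 104, 371–381, 1988.

[5] A. L. M. Dekkers and L. de Haan. On the estimation of the extreme-value index and large quantile estimation. *Ann. Statist.* 17, 1795–1832, 1989.

[6] A. Dembo, A. Kagan and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli* 7, 343–350, 2001.

[7] H. Drees. Optimal rates of convergence for estimates of the extreme value index. *Ann. Statist.* 26, 434–448, 1998.

[8] M. I. Fraga Alves. Estimation of the tail parameter in the domain of attraction of an extremal distribution. *J. Statist. Plann. Inference* 45, 143–173, 1995.

[9] L. Gardes and S. Girard. A Pickands type estimator of the extreme value index. arXiv:math/0403299, 2004.

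[10] L. de Haan. Slow variation and characterization of domains of attraction. In *Statistical Extremes and Applications*, 31–48. Reidel, 1984.

[11] L. de Haan and A. Ferreira. *Extreme Value Theory: An Introduction*. Springer, 2006.

[12] L. de Haan and S. I. Resnick. A simple asymptotic estimate for the index of a stable distribution. *J. Roy. Statist. Soc. B* 42, 83–87, 1980.

[13] P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084, 1984.

[14] B. M. Hill. A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3, 1163–1174, 1975.

[15] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325, 1948.

[16] D. M. Mason. Laws of large numbers for sums of extreme values. *Ann. Probab.* 10, 754–764, 1982.

[17] J. Pickands III. Statistical inference using extreme order statistics. *Ann. Statist.* 3, 119–131, 1975.

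[18] J. Segers. Generalized Pickands estimators for the extreme value index. *J. Statist. Plann. Inference* 128, 381–396, 2005.

[19] S. Yun. On a generalized Pickands estimator of the extreme value index. *J. Statist. Plann. Inference* 102, 389–409, 2002.
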